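# HALF-LOG-BIT DISTRIBUTED LEARNING ON TIME-VARYING GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $n$ clients that minimize a strongly convex average loss in $d$ variables with condition number $\kappa$. In each round, a client broadcasts one $m$-bit number and receives a weighted combination of its neighbors' numbers. The recent LBGD-HarMo theorem asserts an $\mathcal O(1/t)$ rate on a fixed graph with $m=\mathcal O(\log d)$. We let the graph change arbitrarily, subject to a bound $\chi$ on its condition number, and obtain linear convergence for every $m\ge1$. With $m=\frac12\log_2\chi+\mathcal O(\log\log n)$, our deterministic, anonymous algorithm reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(d\chi\sqrt\kappa\log(1/\varepsilon))$ rounds. We prove two converses for deterministic algorithms. First, in high dimension and at high accuracy, this product is optimal up to logarithms, even with unlimited local computation. Second, anonymous algorithms need $\Omega(4^{-m}\chi^2\log(1/\varepsilon))$ rounds, so the coefficient $\frac12$ is sharp for them.

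## 1 INTRODUCTION

In distributed learning, clients with private losses $f_i:\mathbb R^d\to\mathbb R$ cooperate over a graph to solve

$$\min_x F(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

When links are slow, a message may hold far less than one model. The paper *Log-Bit Distributed Learning with Harmonic Modulation* (Anonymous, 2026) treats the extreme case of one quantized scalar per round. Its Theorem 4.1 states that, on a fixed connected graph, its algorithm LBGD-HarMo attains $\|x_{i,t}-x^\star\|=\mathcal O(1/t)$ with $\mathcal O(\log d)$ bits per message. Time-varying graphs appear only in its experiments.

On fixed graphs, linear convergence with finitely many bits is known. It usually comes from encoding differences against a state that sender and receiver both maintain. That device fails when a client does not know who heard its last message. We ask which rate is possible in this situation, and how long messages must be to attain it. Our contributions are the following.

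- **Linear convergence with one bit.** Theorem 4.1 gives an accelerated linear rate for every $m\ge1$ on time-varying graphs. Only $F$ has to be smooth and strongly convex.
- **The optimal rate.** Theorem 4.2 shows that the costs $d$, $\chi$, $\sqrt\kappa$ and $\log(1/\varepsilon)$ multiply. It makes no linear-span assumption and prescribes no compressor.
- **The optimal message length.** Theorems 4.1 and 4.3 show that, for anonymous algorithms, nearly linear dependence on $\chi$ becomes possible at $(\frac12+o(1))\log_2\chi$ bits. The dimension plays no role in this threshold.

The two lower bounds are the main new results. We know of no earlier bound of either form.

## 2 PROBLEM DEFINITION

### 2.1 DISTRIBUTED LEARNING ON TIME-VARYING GRAPHS

There are $n\ge2$ clients. Round $t$ has symmetric weights $a_{ij,t}\ge0$ with Laplacian $\mathcal L_t$. A graph sequence is **$\chi$-admissible** if

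$$1/\chi\le\lambda_2(\mathcal L_t)\le\lambda_n(\mathcal L_t)\le1\quad\text{for all }t.$$

In particular, weighted degrees are at most 1. A fixed connected graph is admissible after rescaling, with $\chi=\lambda_n/\lambda_2$. The clients are not told the graphs.

### 2.2 QUANTIZED COMMUNICATION

Put $K=2^m$. In round $t$, client $i$ broadcasts $y_{i,t}\in\{0,\dots,K-1\}$ and observes only

$$(\mathcal L_ty_t)_i=\sum_j a_{ij,t}(y_{i,t}-y_{j,t}).\tag{2}$$

This is the standard gossip operation, which also couples the clients in LBGD-HarMo.

An *algorithm* specifies the messages and estimates $x_{i,t}$ of client $i$ as deterministic measurable functions of $i$, $f_i$, its past observations and the problem parameters. It is *anonymous* if these functions do not depend on $i$. Local arithmetic is exact.

### 2.3 RELATED WORK

**Decentralized Optimization.** With real vector messages and smooth, strongly convex local losses, Kovalev et al. (2021) proved that linear-span methods have complexity $\Theta(\chi\sqrt\kappa\log(1/\varepsilon))$ on time-varying graphs. Yarmoshik & Klimenko (2026) showed that a further factor $\log(n/\chi)$ is necessary when $\kappa$ is the global condition number. These are the closest lower bounds to Theorem 4.2. Their rotating stars, which we adapt, limit how soon information arrives. To gain the factor $d$, we must also limit how much arrives.

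**Communication Compression and Quantization.** Magnússon et al. (2020), Kajiyama et al. (2021) and Michelusi et al. (2022) obtain linear rates with finite messages on fixed networks. Rostami & Kia (2026) obtain exponential convergence with real scalar messages in continuous time. Ye et al. (2020) and Wu et al. (2026) combine quantization with acceleration. Tsitsiklis & Luo (1987) and Alistarh & Korhonen (2021) prove bit lower bounds, and the latter leave the dependence on $\kappa$ open.

**Dynamic Networks.** Kuhn et al. (2010) and Dutta et al. (2013) prove lower bounds for token forwarding, using edges that convey nothing new. We also use such edges. Blanc et al. (2026) and the follow-up arXiv:2612.40541 study one-bit computation in anonymous dynamic networks, with bounds in terms of $n$. Blanc et al. extract conservation equations on the sizes of indistinguishable classes. Our proof of Theorem 4.3 constructs two populations that satisfy the same such equations.

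## 3 THRESHOLD MODULATION

### 3.1 THE MODULATION

Each client holds a value $v_i\in[0,1]$. Set

$$S=\lceil\log_2(10n)\rceil,\quad w=\frac1{15S},\quad \bar K=K-1,\quad h=\frac w{\bar K},\quad P=\Big\lceil\frac{192\chi}{w\bar K^2}\Big\rceil,\quad g=\frac h{6P}.$$

**Encoder.** A *cycle at level $a$* has rounds $r=0,\dots,P-1$. Round $r$ uses the thresholds

$$a+w+3gr+jh,\qquad j=0,\dots,\bar K-1.$$

Client $i$ sends the number $y_i$ of thresholds that are at most $v_i$.

**Update.** After each round, $v\leftarrow v-g\mathcal L_ty$.

**Definition 3.1.** A *stage at level $a$* consists of $\lceil2000P\chi/w^2\rceil$ cycles. A *sweep* runs stages at the levels $3/5+3ws$, for $s=0,\dots,S-1$ in this order.

The sum-preserving update is standard in quantized consensus (Frasca et al., 2009). The thresholds move so that a few clients sitting next to one cannot keep absorbing all the traffic.

### 3.2 EXACT SUMMATION

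**Lemma 3.1.** *On every $\chi$-admissible sequence:*

*(a) A sweep preserves $\sum_iv_i$ and keeps $v$ in $[0,1]^n$. If the mean is at most $1/2$, it ends with $\max_iv_i\le9/10$.*

*(b) There is an anonymous routine* SUM *that gives all clients the exact sum of their inputs from $\{0,\dots,q-1\}$, in a fixed number $\mathcal O(\chi P^2\log^3n\,\log(nq))$ of rounds.*

See Appendix B for the proof.

## 4 ACCELERATED GRADIENT DESCENT WITH THRESHOLD MODULATION

### 4.1 THE ALGORITHM

Algorithm 1 is Nesterov's method with rounded gradients. Local gradients may stay large at the optimum, but their sum is small, so it suffices to add residues. This use of modular sums goes back to Körner & Marton (1979). The parameters $\mu,L,\kappa,R$ are defined in Section 4.2.

---

**Algorithm 1** (at client $i$)

1. Set $\tau=\kappa^{-1/2}$, $q=\lceil8n\kappa\sqrt d\rceil$ and $x=z=0$.
2. For $k=0,1,2,\dots$:
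   - Set $r_k=R(1-\tau/4)^k$, $\delta_k=\tau Lr_k/(2\sqrt d)$ and $u=(x+\tau z)/(1+\tau)$.
   - Round $\nabla f_i(u)/\delta_k$ to a nearest vector $s_i\in\mathbb Z^d$.
   - Run SUM on each coordinate of $s_i\bmod q$. Let $s\in(-q/2,q/2]^d$ be congruent to the result modulo $q$, and put $\hat g=\delta_ks/n$.
   - Set $x\leftarrow u-\hat g/L$ and $z\leftarrow(1-\tau)z+\tau u-\tau\hat g/\mu$.

The estimate $x_{i,t}$ is the value of $x$ after $t$ communication rounds.

---

### 4.2 CONVERGENCE RESULTS

**Assumption 4.1.** *$F$ is $\mu$-strongly convex, and its minimizer satisfies $\|x^\star\|\le R$.*

**Assumption 4.2.** *Each $f_i$ is differentiable and $\nabla F$ is $L$-Lipschitz. We write $\kappa=L/\mu$.*

**Assumption 4.3.** *The graph sequence is $\chi$-admissible.*

The hypotheses of the LBGD-HarMo theorem imply these for suitable constants.

**Theorem 4.1.** *Under Assumptions 4.1–4.3, for every $m\ge1$, Algorithm 1 satisfies*

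$$\|x_{i,t}-x^\star\|\le2\sqrt\kappa\,R\exp\Big(-\frac{c\,t}{d\sqrt\kappa\,\Gamma}\Big),\qquad \Gamma=\chi\Big(1+\frac{\chi\log n}{4^m}\Big)^2\log^3n\,\log(nd\kappa).$$

*In particular, if $m\ge\frac12\log_2(\chi\log n)$, then $\widetilde{\mathcal O}(d\chi\sqrt\kappa\log(1/\varepsilon))$ rounds give error at most $\varepsilon R$.*

On a fixed graph, linearity of (2) lets clients send a message one binary digit at a time. There the last bound holds already for $m=1$.

Call an algorithm **$(T,\varepsilon)$-accurate** on a class of losses if all estimates after $T$ rounds are within $\varepsilon R$ of $x^\star$, for every admissible sequence and all losses in the class with $\|x^\star\|\le R$.

**Theorem 4.2.** *Let $n\ge\chi\ge128$, $\kappa\ge2$, $\varepsilon\le c\kappa^{-2}$ and $d\ge\sqrt\kappa\log(1/\varepsilon)$. Every algorithm that is $(T,\varepsilon)$-accurate on quadratics with $\mu I\preceq\nabla^2f_i\preceq LI$ satisfies*

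$$T\ge\frac{c\,d\,\chi\sqrt\kappa\,\log(1/\varepsilon)}{(m+\log n)^2}.$$

*Without the factor $\sqrt\kappa$, the bound holds for all $d\ge1$ and $\varepsilon<1$.*

**Theorem 4.3.** *Let $2^m\le c\chi$ and $\varepsilon\le1/100$. There is $n\le(\chi/\varepsilon)^C$ such that every anonymous algorithm that is $(T,\varepsilon)$-accurate on the scalar losses $f_i(x)=\frac12(x-b_i)^2$, with $|b_i|\le R=1$, satisfies*

$$T\ge c\,4^{-m}\chi^2\log(1/\varepsilon).$$

Fix $\varepsilon$, so that $\log n=\mathcal O(\log\chi)$ in Theorem 4.3. With $(\frac12-\eta)\log_2\chi$ bits, these instances require $\Omega(\chi^{1+2\eta})$ rounds. With $\lceil\frac12\log_2\chi\rceil$ bits, Algorithm 1 solves them in $\widetilde{\mathcal O}(\chi)$ rounds. Appendices C, D and E prove the three theorems.

## 5 CONCLUSIONS

One bit per round suffices for linear convergence on time-varying graphs. About $\frac12\log_2\chi$ bits give the optimal rate up to logarithms, and anonymous algorithms cannot guarantee that rate with a smaller leading coefficient.

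The lower bounds concern deterministic algorithms with the observation model (2), and we claim no optimality on fixed graphs. Below the threshold, a gap remains between $\chi^2/4^m$ and $\chi^3/16^m$. We also do not know whether identifiers lower the threshold.

## REFERENCES

- Alistarh, Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
- Anonymous. Log-bit distributed learning with harmonic modulation. ICLR submission, 2026.
- Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. Combinatorica, 1981.
- Blanc, Di Luna, Viglietta. Computing in anonymous dynamic networks with one-bit communications. arXiv:2607.08358, 2026.
- Dutta, Pandurangan, Rajaraman, Sun, Viola. On the complexity of information spreading in dynamic networks. SODA, 2013.
- Frasca, Carli, Fagnani, Zampieri. Average consensus on networks with quantized communication. Int. J. Robust Nonlinear Control, 2009.
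- *From one bit to logarithmic messages: efficient computation in anonymous dynamic networks.* arXiv:2612.40541.
- Kajiyama, Hayashi, Takai. Linear convergence of consensus-based quantized optimization for smooth and strongly convex cost functions. IEEE TAC, 2021.
- Körner, Marton. How to encode the modulo-two sum of binary sources. IEEE Trans. Inf. Theory, 1979.
- Kovalev, Gasanov, Gasnikov, Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.
- Kuhn, Lynch, Oshman. Distributed computation in dynamic networks. STOC, 2010.
- Kwok, Lau, Lee, Oveis Gharan, Trevisan. Improved Cheeger's inequality. STOC, 2013.
- Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- Magnússon, Shokri-Ghadikolaei, Li. On maintaining linear convergence of distributed learning and optimization under limited communication. IEEE TSP, 2020.
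- Michelusi, Scutari, Lee. Finite-bit quantization for distributed algorithms with linear convergence. IEEE Trans. Inf. Theory, 2022.
- Rostami, Kia. Scalar communication via random direction refreshing for distributed optimization. arXiv:2610.05666, 2026.
- Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
- Tsitsiklis, Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- Wu, Du, Doostmohammadian, Johansson, Rikos. Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks. arXiv:2604.16906, 2026.
- Yarmoshik, Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
- Ye, Xiao, Sun. DEED: a general quantization scheme for communication efficiency in bits. arXiv:2006.11401, 2020.

## A NOTATION

We write $\log=\log_2$ and $(x)_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. The symbol $\widetilde{\mathcal O}$ hides powers of $\log(nd\kappa\chi)$. The norm $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Complex inner products are conjugate-linear in the first argument. Auxiliary symbols are local to each proof.

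## B PROOF OF LEMMA 3.1: EXACT SUMMATION

*Proof of (a).* Consider a stage at level $a$, and let $\Psi(b)=\sum_i(v_i-b)_+$.

**Invariants.** The sum is preserved because $\mathbf 1^\top\mathcal L_t=0$. A value moves by at most $g\bar K\le w$ per round. All thresholds lie in $[a+w,a+2w)$. Hence a client below $a+w$ sends $0$ and cannot decrease, while a client at or above $a+2w$ sends $\bar K$ and cannot increase.

It follows that $[0,1]^n$ is invariant, and that $\Psi(a+3w)$ and $\sum_i(a-v_i)_+$ never increase. By conservation of the sum, $\Psi(a)$ never increases either.

Let $\Psi_0$ be the initial value of $\Psi(a)$, and assume the mean is at most $1/2$. We claim that the stage ends with

$$\Psi(a+3w)\le\Psi_0/2.\tag{B.1}$$

After $S$ stages this gives $\Psi(4/5)\le n2^{-S}\le1/10$, which proves (a).

Suppose (B.1) fails. Then $\Psi_0>0$, and in every round at least $\Psi_0/2$ clients send $\bar K$. By Markov's inequality, at least $n/6$ clients lie below $3/5$ and send $0$. Therefore

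$$E_t:=y^\top\mathcal L_ty\ge\frac1{\chi n}\sum_{i<j}(y_i-y_j)^2\ge\frac{\Psi_0\bar K^2}{12\chi}.\tag{B.2}$$

**One round.** Call a client *near* if its value lies in $[\vartheta,\vartheta+g)$ for a current threshold $\vartheta$. Let $N_t$ be the number of near clients.

If $y_i>y_j$, then $(v_i-a)_+-(v_j-a)_+$ is at least $(y_i-y_j-1)h$, plus a further $g$ if $i$ is not near. Since $h\ge2g$, it is at least $g(y_i-y_j)$ unless $i$ is near and $y_i-y_j=1$. The exceptional edges have total weight at most $N_t$, so

$$\langle(v-a)_+,\mathcal L_ty\rangle\ge g(E_t-N_t).$$

The function $\Phi(v)=\frac12\sum_i(v_i-a)_+^2$ is 1-smooth, and $\|\mathcal L_ty\|^2\le E_t$. Thus one round decreases $\Phi$ by at least

$$g^2(E_t/2-N_t).\tag{B.3}$$

**One cycle.** Call a client's step *long* if its size is at least $2g$. Round $t$ has at most $\|\mathcal L_ty\|^2/4\le E_t/4$ long steps.

Suppose a client is near at two times $\ell$ rounds apart in the same cycle. Its displacement is within $g$ of $3g\ell+jh$ for an integer $j$. Since $3g\ell\le h/2$, the displacement has size at least $3g\ell-g\ge2g\ell$. So the client took a long step in between.

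A client that starts the cycle below $a+w/2$ also needs a long step before it is first near, because $2gP<w/2$. At most $2\Psi_0/w$ clients start at or above $a+w/2$. Summing over the cycle gives

$$\sum_tN_t\le\frac{2\Psi_0}w+\frac14\sum_tE_t.$$

By (B.2), (B.3) and the choice of $P$, each cycle decreases $\Phi$ by at least

$$g^2\Psi_0\Big(\frac{P\bar K^2}{48\chi}-\frac2w\Big)\ge\frac{g^2\Psi_0P\bar K^2}{96\chi}=\frac{\Psi_0w^2}{3456P\chi}.$$

Initially $\Phi\le\Psi_0/2$, so $\Phi$ would be negative at the end of the stage. This contradiction proves (B.1).

*Proof of (b).* The clients can compute an OR in $\lceil\chi\ln(2n)\rceil$ rounds. Those who know of a 1 send 1. The others send 0, and learn of a 1 when their observation is nonzero. This reaches everyone: the matrices $I-\mathcal L_t$ are nonnegative, and their product over these rounds is within $1/(2n)$ of $\mathbf1\mathbf1^\top/n$ in operator norm, so all its entries are positive.

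The clients maintain a common interval containing their values, initially $[0,q]$. They rescale it to $[0,1]$, run a sweep, and test by an OR whether some value exceeds $9/10$.

- If none does, the interval shrinks to $[0,9/10]$.
- Otherwise the mean exceeds $1/2$ by (a). A sweep on the values $1-v_i$ then shrinks the interval to $[1/10,1]$.

After $\mathcal O(\log(nq))$ repetitions, the interval has length below $1/n$ in the original units. The mean is the only multiple of $1/n$ in it. A sweep takes $\mathcal O(\chi P^2S^3)$ rounds, and idle rounds make the total length fixed. $\square$

## C PROOF OF THEOREM 4.1: CONVERGENCE RATE

*Proof.* We use Nesterov's potential $V=F(x)-F(x^\star)+\frac\mu2\|z-x^\star\|^2$.

First consider a step with the exact gradient $g=\nabla F(u)$, translating so that $x^\star=0$ and $F(x^\star)=0$. The point $p=(1-\tau)z+\tau u$ satisfies $\tau p=(1-\tau)(u-x)+\tau u$. Smoothness, the identity $\tau^2/\mu=1/L$, and strong convexity give

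$$V^+\le F(u)-\langle g,\tau p\rangle+\tfrac\mu2\|p\|^2\le(1-\tau)F(x)-\tfrac{\tau\mu}2\|u\|^2+\tfrac\mu2\|p\|^2\le(1-\tau)V.$$

The function $\sqrt{F-F(x^\star)}$ is $\sqrt{L/2}$-Lipschitz. A gradient error $e$ moves $x^+$ by $\|e\|/L$ and $z^+$ by $\tau\|e\|/\mu$. Hence an inexact step satisfies

$$\sqrt{V^+}\le(1-\tau/2)\sqrt V+\|e\|/\sqrt L.\tag{C.1}$$

We show by induction that, before iteration $k$, all clients hold the same $(x,z)$ and $V\le Lr_k^2$. This is true for $k=0$. If it holds for $k$, then $x,z,u$ lie within $\sqrt{2\kappa}\,r_k$ of $x^\star$. Thus

$$\Big\|\sum_is_i\Big\|_\infty\le n\Big(\frac{L\sqrt{2\kappa}\,r_k}{\delta_k}+\frac12\Big)<4n\kappa\sqrt d\le\frac q2.$$

Every client therefore decodes $s=\sum_is_i$. The gradient error is at most $\delta_k\sqrt d/2=\tau Lr_k/4$, and (C.1) completes the induction.

An iteration takes at most $Cd\Gamma$ rounds by Lemma 3.1. After $t$ rounds, $k\ge t/(Cd\Gamma)-1$ iterations are complete, and the error is at most $\sqrt{2\kappa}Re^{-\tau k/4}$. Finally, $\sqrt2e^{1/4}<2$. $\square$

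## D PROOF OF THEOREM 4.2: OPTIMALITY OF THE RATE

By scaling, take $R=1$. Put $\nu=\lfloor\chi/128\rfloor$, $s=\lfloor n/(4\nu)\rfloor\ge n/(8\nu)$ and $n_0=\lfloor n/4\rfloor$.

Divide the clients into sides $A$ and $B$. Each side has $n_0$ data clients and $\nu$ *groups* of $s$ relays. Remaining clients join side $A$. Data clients hold $f_A$ or $f_B$, according to their side. All others hold $\frac\mu2\|x\|^2$.

Consider deterministic two-party protocols in which Alice knows $f_A$, Bob knows $f_B$, and the transcript determines a point within $\varepsilon$ of $x^\star$. Let $D$ be their least worst-case number of bits on the quadratics of the theorem.

### D.1 REDUCTION TO TWO PARTIES

The key step turns the halving algorithm (Littlestone, 1988) against the network. We choose the graphs so that the traffic between the sides is almost always predictable.

**Lemma D.1.** *With $b=m+\log n$, every $(T,\varepsilon)$-accurate algorithm has $T\ge c\chi D/b^2$.*

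*Proof.* **The graphs.** In each round, each side selects a *hub*. This is a probability vector $\omega$ on that side, supported on at most two groups and constant on each. Put $\beta=s/(8n)$ and

$$a_{ij}=\begin{cases}\beta(\omega_i+\omega_j)&\text{within a side},\\ 2n\beta\,\omega_i\omega_j&\text{between the sides}.\end{cases}$$

Since $\omega_i\le1/s$, degrees are at most $1/2$, so $\lambda_n\le1$. For $\xi\in\mathbb R^n$, let $\xi_A,\xi_B$ be its two hub averages. Jensen's inequality gives

$$\xi^\top\mathcal L\xi\ge\beta\sum_{i\in A}(\xi_i-\xi_A)^2+\beta\sum_{i\in B}(\xi_i-\xi_B)^2+2n\beta(\xi_A-\xi_B)^2\ge\frac\beta2\sum_i(\xi_i-\xi_A)^2.$$

Thus $\lambda_2\ge1/(128\nu)\ge1/\chi$.

Let $z_A,z_B$ be the hub averages of the messages, and let $Y_A=\sum_{j\in A}y_j$. A client $i\in A$ observes

$$\beta(y_i-z_A)+\beta\omega_i\big[|A|y_i-Y_A+2n(y_i-z_B)\big].\tag{D.1}$$

The same holds on side $B$. We call the sequence of pairs $(z_A,z_B)$ the *public history*.

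Our choices will keep $z_A,z_B$ in $\{0,1/s,\dots,K-1\}$, and $s\omega_i$ will be a ratio of integers in $[0,nK]$. By (D.1), a group's observations are then determined by the public history together with one *label* $(s\omega_i,Y_A)$ for each round it spends in the hub. There are at most $(2nK)^3$ labels.

**Choosing the hubs.** Set $H=\lfloor2T/\nu\rfloor+1$. We treat each side separately. A group is *fresh* if it has been in the hub fewer than $H$ times. There are at most $2T<\nu H$ uses in total, so some group stays fresh to the end.

An *expert* consists of a group, a set of fewer than $H$ rounds, and a label for each of these rounds. As $T\le\nu H$, the number of experts is at most

$$\nu(e\nu)^H(2nK)^{3H}\le2^{CHb}.$$

Given the public history so far, an expert simulates its group and predicts the group's next average message. On impossible histories it may predict 0.

Let $p$ be a median of the surviving experts' predictions, chosen among those predictions. (Set $p=0$ if none survive, a case we exclude below.)

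- If fresh groups have averages $z'\le p\le z''$, mix at most two of them to make the hub average exactly $p$.
- Otherwise all fresh groups lie strictly on one side of $p$. Use one as the hub and call the round a *miss*. Delete every expert whose prediction is not strictly on that side.

Break ties by index. For given losses, this defines a fixed admissible sequence, since the algorithm is deterministic.

Each miss deletes at least half of the surviving experts. A group that stays fresh, with its true hub rounds and labels, is an expert that is never deleted. So each side has at most $CHb$ misses. The predictions and deletions are functions of the public history.

**Simulation.** If $T<\nu/2$, then $H=1$ and fresh groups have never been in a hub. By induction, the hubs and the public history do not depend on the losses. Neither does the output of an unused group, so $D=0$.

Now let $T\ge\nu/2$, so that $H\le4T/\nu$. Alice and Bob reconstruct the public history in phases. Each simulates their own side for up to $\nu$ further rounds, assuming that the other side has no miss. Each reports the offset and hub average of their first miss, or reports that there is none. This costs $\mathcal O(b)$ bits.

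Messages depend only on earlier rounds. So both parties' hub averages are correct up to and including the earliest reported miss. They extend the public history through that round, or through the whole phase if there was no miss.

There are at most $T/\nu+1+CHb$ phases. Finally Alice names the true expert of a fresh group, using $CHb$ bits. This determines the estimates of that group's clients. Hence $D\le CTb^2/\nu$. $\square$

### D.2 THE TWO-PARTY PROBLEM

Adding a linear term to $f_A=f_B=\frac\mu2\|x\|^2$ on Alice's side can place $x^\star$ anywhere in the unit ball. Comparing volumes, as in Tsitsiklis & Luo (1987), gives $D\ge d\log(1/\varepsilon)$. This proves the last assertion of Theorem 4.2.

The factor $\sqrt\kappa$ needs a stronger two-party bound. We use it only as a tool, and prove it because we know of no published source. The method is generalized discrepancy (see Sherstov, 2011). Write $\Lambda^kA$ for the matrix of $k\times k$ minors of $A$, which acts on $\Lambda^k=\Lambda^k\mathbb C^p$.

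Let $W_v\xi=v\wedge\xi$, and let $W_i$ correspond to the $i$-th basis vector. We use the standard facts that $\|W_v\|\le\|v\|$ and that $\sum_iW_iW_i^*=rI$ on $\Lambda^r$.

**Lemma D.2.** *There is $C_0\ge1$ such that, for a Haar unitary $A\in U(p)$, $1\le k\le p$, $q\ge\max(k,2)$ and every matrix $Z$,*

$$\|\langle Z,\Lambda^kA\rangle\|_q\le(C_0q/p)^{k/2}\|Z\|_F.$$

*Proof.* Identify matrices on $\Lambda^k$ with vectors in $\Lambda^k\otimes\Lambda^k$. For a $p\times p$ matrix $G$, put $X(G)=\sum_{i,j}G_{ij}W_i\otimes W_j$. Then $X(G)^k(1\otimes1)=k!\,\Lambda^kG$.

Let $G$ have independent standard complex Gaussian entries. For $Y\in\Lambda^r\otimes\Lambda^r$ with $r\le k$, we have $\mathbb E\|X(G)^*Y\|^2=r^2\|Y\|^2$. For any matrix $\Delta$ with rows $\Delta_i$,

$$\|X(\Delta)^*Y\|\le\sum_i\|\Delta_i\|\,\|(W_i^*\otimes I)Y\|\le\sqrt r\,\|\Delta\|_F\|Y\|.$$

Gaussian concentration for Lipschitz functions therefore bounds the $L^q$ norm of $\|X(G)^*Y\|$ by $(r+C\sqrt{qr})\|Y\|\le C\sqrt{qk}\,\|Y\|$.

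Write $G=k^{-1/2}(G_1+\dots+G_k)$ with independent copies $G_l$. Nonzero wedge products involve distinct matrix positions, so

$$\mathbb E[X(G_1)\cdots X(G_k)(1\otimes1)\mid G]=k^{-k/2}k!\,\Lambda^kG.$$

Apply Jensen's inequality, and then the preceding bound to $G_1,\dots,G_k$ in turn. This gives

$$\|\langle Z,\Lambda^kG\rangle\|_q\le\frac{k^{k/2}}{k!}(C\sqrt{qk})^k\|Z\|_F\le(C'q)^{k/2}\|Z\|_F.$$

In the polar decomposition $G=AP$, the factor $A$ is Haar and independent of $P$. Unitary invariance and Schur's lemma give $\mathbb E\Lambda^kP=\gamma I$. The mean eigenvalue of $\Lambda^kP$ is at least the geometric mean of its eigenvalues, which is $|\det G|^{k/p}$.

The variable $|\det G|^2$ is a product of Gamma variables of shapes $1,\dots,p$. Hence $\mathbb E\ln|\det G|^2\ge\sum_j(\ln j-1)\ge p\ln(p/e^2)$, and so $\gamma\ge(p/e^2)^{k/2}$. Since $\mathbb E[\Lambda^kG\mid A]=\gamma\Lambda^kA$, Jensen's inequality finishes the proof. $\square$

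**Lemma D.3.** *Under the hypotheses of Theorem 4.2, $D\ge cd\sqrt\kappa\log(1/\varepsilon)$.*

*Proof.* **The instance.** Let $p=\lfloor d/4\rfloor$ and write $x=(u,v)\in\mathbb C^p\times\mathbb C^p$. Spare coordinates carry only the term $\frac\mu2\|x\|^2$. Take independent Haar unitaries $A,B$ and a fixed unit vector $b$, and set

$$f_A=\tfrac\mu2\|x\|^2+\tfrac{L-\mu}4\big(\|v-Au\|^2-2\zeta\operatorname{Re}\langle b,u\rangle\big),\qquad f_B=\tfrac\mu2\|x\|^2+\tfrac{L-\mu}4\|u-Bv\|^2.$$

Their Hessians lie between $\mu I$ and $LI$. With $\delta=n/(n_0(\kappa-1))\le5$, the optimality equations are

$$(2+2\delta)v=(A+B^*)u,\qquad(2+2\delta)u=(A^*+B)v+\zeta b.$$

Define $\rho\in[1/144,1)$ by $\rho^{1/2}+\rho^{-1/2}=2+2\delta$. Both $1-\rho$ and $\ln(1/\rho)$ are $\Theta(\kappa^{-1/2})$.

Put $U=BA$, which is Haar. Eliminating $v$ gives $(\rho+\rho^{-1}-U-U^*)u=(2+2\delta)\zeta b$. So, for a suitable constant $\zeta$,

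$$u^\star=\frac{1-\rho}4\sum_{j\in\mathbb Z}\rho^{|j|}U^jb,\qquad\|v^\star\|\le\|u^\star\|\le\frac12.$$

**A test vector.** Let $e_j=\operatorname{tr}\Lambda^jU$ and, for $k\le p/2$, define

$$h=\sum_{j=0}^k(-1)^je_jU^{k-j}b.$$

Character orthogonality and the hook expansion of power sums give $\mathbb E|e_j|^2=1$ and $\mathbb E[\bar e_j\operatorname{tr}U^j]=(-1)^{j-1}$ for $1\le j\le p$. Thus $\mathbb E\|h\|\le k+1$. By conjugation invariance, $\mathbb E\langle h,U^kb\rangle=1-k/p$. Invariance under $U\mapsto e^{i\phi}U$ gives $\mathbb E\langle h,U^jb\rangle=0$ for $j\ne k$.

Let $\hat u$ be the protocol's estimate of $u^\star$, projected onto the unit ball. Then

$$|\mathbb E\langle h,\hat u\rangle|\ge(1-\rho)\rho^k/8-(k+1)\varepsilon.\tag{D.2}$$

**Rectangles.** In an eigenbasis of $U$, the $a$-th coordinate of $h$ is $(-1)^kb_a$ times the $k$-th elementary symmetric polynomial of the other eigenvalues. Consequently

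$$\langle\hat u,h\rangle=(-1)^k\operatorname{tr}\big(W_{\hat u}^*W_b\,\Lambda^kB\,\Lambda^kA\big).$$

The protocol partitions the inputs into at most $2^D$ rectangles $\mathcal A\times\mathcal B$, and $\hat u$ is constant on each. By duality, Hölder's inequality and Lemma D.2, a rectangle of probability $\pi$ contributes at most

$$\|\mathbb E1_{\mathcal A}\Lambda^kA\|_F\,\|\mathbb E1_{\mathcal B}\Lambda^kB\|_F\le\pi^{1-1/q}(C_0q/p)^k.$$

Take $q=p/(576C_0)$. Summing over the rectangles gives, for $2\le k\le q$,

$$|\mathbb E\langle h,\hat u\rangle|\le2^{D/q}(\rho/4)^k.\tag{D.3}$$

Set $k=\lceil c_1\sqrt\kappa\log(1/\varepsilon)\rceil$. Choose $c_1$ small, and then choose the constant in $\varepsilon\le c\kappa^{-2}$ small. This ensures $2\le k\le q$, $\rho^k\ge\varepsilon^{1/4}$, $2^k(1-\rho)\ge16$, and

$$\frac{(k+1)\varepsilon}{1-\rho}\le C\sqrt\varepsilon\log(1/\varepsilon)\le\frac{\varepsilon^{1/4}}{16}.$$

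Now (D.2) and (D.3) give $2^{D/q}\ge4^k(1-\rho)/16\ge2^k$. Hence $D\ge qk$. $\square$

Lemmas D.1 and D.3 together prove Theorem 4.2.

## E PROOF OF THEOREM 4.3: THE BIT THRESHOLD

*Proof.* We construct two executions with different minimizers and the same $N$ *types* of client. Type $a$ has $Q$ copies in execution 0 and $Q+r_a$ copies in execution 1. We revise the integer *scores* $r_a$ while running execution 0, and their final values define execution 1. All copies of a type will have the same loss and the same observations in both executions.

**Parameters.** Let $J=2\lfloor c_2\chi/K\rfloor$, for a small constant $c_2$ fixed below. The hypothesis on $m$ lets us assume $J\ge64$. Put

$$\sigma=\frac{2\pi}J,\quad\phi=8\sigma,\quad T=\Big\lfloor\phi^{-2}\ln\frac1{40\varepsilon}\Big\rfloor,\quad R_t=\frac{J^2(T+1)}{\cos^t\phi},\quad Q=\lceil4R_T\rceil.$$

It suffices to show that $T$ rounds are too few. Since $\cos\phi\ge e^{-\phi^2}$, we have $R_0/R_T\ge40\varepsilon$.

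Let $M=1+J+3JKT$. Let $N$ be the least positive multiple of $J$ for which $\ell=\lfloor M\log(N+1)\rfloor+1$ satisfies $TJK\ell\le N/(2J)$. Then $n=NQ\le(\chi/\varepsilon)^C$.

The *positions* are the $J$ angles $\theta=(j+\frac12)\sigma$ modulo $2\pi$. They satisfy $|\sin\theta|\ge2/J$. By Taylor's formula,

$$|\cos\theta'-\cos\theta|\le3\sigma|\sin\theta|\quad\text{whenever }|\theta'-\theta|\le\sigma.\tag{E.1}$$

Initially each position $\theta$ has $N/J$ *active* types, with input $b_a=\cos\theta$ and score $[R_0\cos\theta]$. Here $[\cdot]$ rounds toward zero. The scores sum to zero because $J$ is even.

We keep a list of *recorded* sets of types, whose score sums will never change again. It starts with the set of all types and the $J$ initial position sets. It will never contain more than $M$ sets.

**Revising the scores.** In round $t=0,\dots,T-1$, partition the active types into classes by position and current message.

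Any $\ell$ types have $2^\ell>(N+1)^M$ subsets. Two of these meet every recorded set in equally many elements. Removing their intersection leaves two disjoint nonempty sets with this property. This is the pigeonhole argument of Beck (1981).

Repeating it splits each class into sets $\mathcal C_+,\mathcal C_-$ that meet every recorded set equally, and fewer than $\ell$ leftover types. In particular $|\mathcal C_+|=|\mathcal C_-|$. The leftovers *retire* and keep their scores forever. From now on, the active class means $\mathcal C=\mathcal C_+\cup\mathcal C_-$.

For a class at position $\theta$, put $p=[R_t\tan\phi\sin\theta]$. Add $\mp p$ to the scores in $\mathcal C_\pm$, and give these types position $\theta\pm\phi$ for the next round. This preserves all recorded sums. Partition all retired types into classes by current message. Then record these classes and all the sets $\mathcal C_\pm$.

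We have

$$R_t(\cos\theta\mp\tan\phi\sin\theta)=R_{t+1}\cos(\theta\pm\phi).$$

So, at the start of round $t$, an active score at position $\theta$ is within $t+1$ of $R_t\cos\theta$. All scores then have size at most $R_t+t+1\le Q/2$.

At most $N/(2J)$ types ever retire. Each position receives half of the remaining types from each of two positions, so it never has more than $N/J$. It therefore always has at least $N/(2J)$ active types.

**Matching the means.** Ignore empty classes. The mean score of a retired class is within $t+1$ of $R_t\cos\theta'$ for some real $\theta'$. Assign that class to a position within $\sigma$ of $\theta'$.

The *partners* of an active class $\mathcal C$ at $\theta$ are the active classes at $\theta+\sigma$ and the retired classes assigned to $\theta$. The revision does not change a class's mean score. By (E.1), the mean score $s$ of a partner $\mathcal C'$ satisfies

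$$|s-R_t\cos\theta|\le3\sigma R_t|\sin\theta|+t+1.$$

Give the types of $\mathcal C_\pm$ weights $u_a=1\pm\alpha$, where $|\alpha|\le\frac12$. The weighted mean of their revised scores is continuous in $\alpha$, and lies within $t+1$ of $R_t\cos\theta-\alpha p$. Since $\sigma R_t|\sin\theta|\ge4\pi(T+1)$,

$$|p|/2\ge4\sigma R_t|\sin\theta|-\tfrac12\ge3\sigma R_t|\sin\theta|+2(t+1).$$

For each pair $(\mathcal C,\mathcal C')$ we can therefore choose $\alpha$ so that

$$\sum_{a\in\mathcal C}u_a=|\mathcal C|,\qquad\sum_{a\in\mathcal C}u_ar_a=s|\mathcal C|,\qquad\sum_{a\in\mathcal C'}r_a=s|\mathcal C'|.\tag{E.2}$$

These identities involve only recorded sums, so they also hold for the final scores.

**The graphs.** Put $\gamma=J/(16n)$. For each pair $(\mathcal C,\mathcal C')$, join every copy of $a\in\mathcal C$ to every copy of a type in $\mathcal C'$. Use weight $\gamma u_a$ in execution 0, and weight $\gamma u_aQ/(Q+s)$ in execution 1. Both weights are at least $\gamma/3$.

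By (E.2), the following totals are the same in both executions:

- a copy of $a\in\mathcal C$ has weight $\gamma Qu_a|\mathcal C'|$ toward $\mathcal C'$;
- a copy of a type in $\mathcal C'$ has weight $\gamma Q|\mathcal C|$ toward $\mathcal C$.

Also add a clique on the clients that send each message, with edge weight $1/(4n')$ if there are $n'$ of them. These edges contribute nothing to (2).

Messages are constant on classes. By induction on $t$, all copies of a type thus have the same observations in both executions. Both executions have $n$ clients, because the scores sum to zero.

**Admissibility.** Partner edges contribute at most $\frac9{64}+\frac1{16}<\frac14$ to a degree, and cliques contribute at most $\frac14$. So $\lambda_n\le1$.

To bound $\lambda_2$, we use the step-function idea of Kwok et al. (2013). Fix either execution and $\xi\in\mathbb R^n$, and put $E=\xi^\top\mathcal L_t\xi$. Let $V_\theta$ be the set of active clients at $\theta$, so that $n/(4J)\le|V_\theta|\le3n/(2J)$. Let $\bar\xi_\theta$ be the mean of $\xi$ on $V_\theta$, and put $\Delta_\theta=|\bar\xi_{\theta+\sigma}-\bar\xi_\theta|$.

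Consecutive sets $V_\theta$ are completely joined with weights at least $\gamma/3$. Each retired client is joined in the same way to its assigned set. Writing $\theta(i)$ for the position or assigned position of client $i$, we obtain

$$\sum_i(\xi_i-\bar\xi_{\theta(i)})^2+\frac nJ\sum_\theta\Delta_\theta^2\lesssim E.\tag{E.3}$$

Let $\psi(x)$ be the distance from $x$ to the set of at most $K$ means of $\xi$ on the message cliques. The clique edges give $\sum_i\psi(\xi_i)^2\le4E$. Since $\psi$ is 1-Lipschitz, (E.3) implies $\sum_\theta\psi(\bar\xi_\theta)^2\lesssim JE/n$.

Let $I=[\min_\theta\bar\xi_\theta,\max_\theta\bar\xi_\theta]$. On at least half of $I$ we have $\psi\ge|I|/(4K)$. The intervals between consecutive values $\bar\xi_\theta$ cover $I$, so

$$\frac{|I|^2}{8K}\le\int_I\psi\le\sum_\theta\Delta_\theta\big(\psi(\bar\xi_\theta)+\Delta_\theta\big)\lesssim\frac{JE}n.$$

Together with (E.3), this gives $\min_x\sum_i(\xi_i-x)^2\lesssim E+n|I|^2\lesssim KJE$. Hence $\lambda_2\ge c/(KJ)\ge1/\chi$ when $c_2$ is small enough.

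**The minimizers.** In execution 0 the minimizer is $0$. The initial position sets were recorded, so in execution 1 it is

$$\frac1{NQ}\sum_ar_ab_a=\frac1{JQ}\sum_\theta[R_0\cos\theta]\cos\theta\ge\frac{R_0/2-1}{Q}\ge\frac{R_0}{15R_T}>2\varepsilon.$$

Through round $T$, the copies of any type give the same estimate in both executions. That estimate cannot be within $\varepsilon$ of both minimizers. An accurate algorithm therefore needs at least

$$T+1\ge cJ^2\log(1/\varepsilon)\ge c'4^{-m}\chi^2\log(1/\varepsilon)$$

rounds. $\square$
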